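# Polynomial Drifts with No Small-Noise Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable polynomial drift $h$ on $R^3$ is constructed for which the invariant law $\eta_b$ of $dX=h(X)\,dt+b\,dW$ has no weak limit as $b\to0$. With nine extra coordinates, the curve $b\mapsto\eta_b$ can be made to follow an embedded copy of any bounded orbit of any polynomial differential equation, or its time averages. Consequently, for each $q$, one polynomial drift on $R^{3q+15}$ has every probability measure on an embedded $q$-cube as a small-noise limit point. After truncation of the drift outside a compact set, the same behavior occurs for constant stepsize Gelfand–Mitter type recursions with bounded measurement noise and sufficiently small stepsize.

**Key Words.** Stochastic algorithms, small-noise limits, invariant measures, polynomial vector fields, universality.

## 1. Introduction

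Borkar and Mitter (Ref. 1) considered a constant stepsize version of the annealing algorithm of Ref. 2,

$$X_{k+1}=X_k+a(h(X_k)+M_k)+\sqrt a\,bW_k. \tag{1}$$

The $W_k$ are independent standard Gaussian vectors, the $M_k$ are martingale differences, and $h:R^d\to R^d$ need not be a gradient. They describe the long-run behavior of (1) through the invariant law $\eta_b$ of

$$dX(t)=h(X(t))\,dt+b\,dW(t). \tag{2}$$

Two limits are involved. They treat $a\to0$ in Kullback–Leibler divergence. For $b\to0$, they point out that usually only weak convergence can be expected, and they assume that it holds. This is the second half of their Assumption (A4), on which their Corollary 4.1 and Remark 4.1 rest.

One might hope that this assumption is automatic for analytic drifts. It is so when $h=-\nabla U$ with $U$ analytic and confining: the limit exists by Laplace's method (Ref. 3), combined in degenerate cases with resolution of singularities (Ref. 4). The known Gibbs measures with no zero-temperature limit come from nonanalytic potentials with wells on infinitely many scales (Ref. 5) or from infinite lattice systems (Refs. 6 and 7).

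For nongradient drifts, existing results locate the supports of the limit points (Refs. 8–10) or identify the limit in particular models (e.g., Ref. 11). Nonconvergent *time* averages occur for degenerate noise (Ref. 12), which is a different question. We know of no earlier proof that $\eta_b$ can fail to converge when $h$ is analytic.

We show that convergence fails even for polynomial $h$. In each of the following examples, (2) is positive recurrent and the family $\{\eta_b\}_{b\le1}$ is tight.

1. For a drift of degree 16 on $R^3$, explicit up to one small parameter, $\eta_b$ stays close to a point mass that goes around a circle at constant speed in $\log(1/b)$.
2. Let $\gamma$ be a bounded forward orbit of a polynomial field on $R^m$. For a suitable polynomial drift on $R^{m+9}$, and up to a fixed embedding, $\eta_b$ is asymptotic to the point mass at $\gamma(\log\log\log(1/b))$. For another, it is asymptotic to the time average of $\gamma$ up to that time.
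3. For a suitable polynomial drift on $R^{3q+15}$, the limit points of $\eta_b$ are exactly all the probability measures on an embedded $q$-cube. One parameter of this drift comes from the Baire category theorem.

The examples have a continuum of equilibria and are not claimed to be generic. The planar case is not settled here.

The construction uses an angle that noise pushes repeatedly through two bottlenecks. At the first, the remaining coordinates are reset. On the way into the second, they follow a prescribed flow for a time of order $\log(1/b)$. The process spends almost all its time in the second bottleneck, so $\eta_b$ records the outcome of this run.

Several ingredients have precedents. Rotation in $\log(1/b)$ is known for *exit* distributions across an unstable cycle, under the name of cycling (Refs. 13 and 14). Oscillating escape rates were predicted by formal asymptotics in Ref. 15. Noise-driven circulation through a saddle-node is studied in Ref. 16. Letting a system compute with its own temperature is the idea behind Refs. 6 and 7, and using Kronecker's theorem to build universal differential equations goes back at least to Boshernitzan (Ref. 17).

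Section 2 defines the drifts and proves their stability. Section 3 follows the process through one cycle. Section 4 deduces the three results and transfers them to (1).

## 2. Preliminaries

Write $d_P$ for the Prohorov metric and $\mathcal A=\langle h,\nabla\rangle+(b^2/2)\Delta$. Call $h$ *stable* if (2) is nonexplosive and positive recurrent for every $b>0$, each $\eta_b$ has moments of all orders, and $\{\eta_b\}_{b\le1}$ is tight. We use two standard facts about (2) with smooth drift (see Ref. 18).

- **(F1)** Suppose that $\phi\ge0$ is smooth, tends to infinity at infinity, and satisfies $\mathcal A\phi\le-1$ off a compact set. Then (2) is nonexplosive and positive recurrent, and its transition laws converge to $\eta_b$, uniformly over compact sets of initial points.
- **(F2)** In that case, $\int\mathcal A\psi\,d\eta_b\ge0$ for every smooth $\psi\ge0$ with $\mathcal A\psi$ bounded above. This follows from Dynkin's formula and the ergodic theorem.

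For $z\in R^n$, $n\ge2$, and $y\in R$, put

$$x=\|z\|^2-2,\qquad G=x^2+y^2,$$
$$P=(x-1)^2+y^2,\qquad R=(x+1)^2+y^2,\qquad S=-yPR.$$

Let $V$ be a homogeneous polynomial field of degree $l$ on $R^n$ with $\langle V(z),z\rangle=0$. For $\kappa\in(0,1]$ and $p\in R^n$, define

$$\begin{aligned}
h_z&=-\tfrac12\big[(G-1)x+P^2Ry\big]z+\kappa S\,V(z)+P^2\big(\|z\|^2p-\langle p,z\rangle z\big),\\
h_y&=\|z\|^2\big[P^2Rx-(G-1)y\big]-(G-1)^3y.
\end{aligned}\tag{3}$$

We use (3) in two ways.

**Model I.** The state is $(z,y)\in R^3$, with $V(z)=(-z_2,z_1)$ and $p=(1,0)$.

**Model II.** The state is $(z,y,w)\in R^n\times R\times R^4$. For fixed linearly independent $p_0,p_1\in R^n$,

$$h_w=-\|w\|^8w,\qquad p=p(w)=(w_1^2+w_2^2)p_1+(w_3^2+w_4^2)p_0.$$

In this model, we write $Q(w)=(w_1^2+w_2^2)/\|w\|^2$.

Since Ref. 1 requires a bounded Lipschitz drift, we also define a *truncation* $\bar h$. Let $\chi:R\to[0,1]$ be smooth, equal to 1 on $(-\infty,10]$ and to 0 on $[11,\infty)$. In Model II, replace $p(w)$ by $\chi(\|w\|^2)p(w)$. Then replace $(h_z,h_y)$ and $h_w$ by

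$$\chi(G)(h_z,h_y)-(1-\chi(G))\frac{(z,y)}{\|(z,y)\|},\qquad \chi(\|w\|^2)h_w-(1-\chi(\|w\|^2))\frac{w}{\|w\|}.$$

The field $\bar h$ is smooth, bounded, and Lipschitz, and

$$\langle\bar h(X),X\rangle\le C-\|X\|. \tag{4}$$

Everything below about $\eta_b$ holds for both $h$ and $\bar h$.

**Lemma 2.1.** These drifts are stable, and $\eta_b(|G-1|\ge1/2)=O(b^2)$.

**Proof.** The last two terms of $h_z$ are orthogonal to $z$. Hence

$$\langle h,\nabla G\rangle=-2(G-1)\big[G\|z\|^2+(G-1)^2y^2\big]. \tag{5}$$

For large $G$, either $\|z\|\ge1$ or $|y|\ge1$, so (5) is at most $-cG^2$. Thus $\phi=G+\|w\|^2$, with $w$ omitted in Model I, satisfies

$$\mathcal A\phi\le C-c\phi^2,\qquad \|\nabla\phi\|^2\le C(1+\phi^{3/2}),$$

uniformly for bounded $b$. Applying (F1) and (F2) to the powers of $\phi$ proves stability. For $\bar h$, use (4) and the powers of $1+\|X\|^2$.

Let $\Psi=(G-1)^2$, and let $\mathcal D$ be minus the derivative of $\Psi$ along the drift. Note that $\langle\nabla G,(z,y)\rangle=4x\|z\|^2+2y^2\ge cG$ when $G\ge10$. Together with (5), this gives the following for both drifts:

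- $\mathcal D\ge0$, with equality only where $G=1$, $G=0$, or $(z,y)=0$;
- $\mathcal D\ge cG^{3/2}$ for large $G$, and hence $|\Delta\Psi|\le C(1+\mathcal D)$ everywhere.

So $\mathcal A\Psi\le-\mathcal D/2+Cb^2$ for small $b$, and (F2) gives $\int\mathcal D\,d\eta_b\le Cb^2$.

Next,

$$\Delta\Psi=2(G-1)(8\|z\|^2+4nx+2)+2\|\nabla G\|^2$$

is negative where $G=0$ and where $(z,y)=0$. Therefore $\mathcal A\Psi\le-cb^2$ on $\{\Psi\ge1/8\}$ for small $b$. Take a smooth nondecreasing $\psi$ with $\psi=0$ on $[0,1/8]$ and $\psi'=1$ on $[1/4,\infty)$. Since $\mathcal D\ge c$ on $\{1/8\le\Psi\le1/4\}$,

$$\mathcal A\psi(\Psi)\le-cb^2I\{\Psi\ge1/4\}+Cb^2\mathcal D\,I\{1/8\le\Psi\le1/4\}.$$

Integrating and using (F2) proves the estimate. □

From now on, $X(t)$, $t\in R$, is the stationary solution of (2).

**Lemma 2.2.** With probability tending to 1 as $b\to0$, we have $|G-1|\le b^{0.9}$ throughout $[0,b^{-2}]$.

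**Proof.** By Lemma 2.1, we may suppose that $|G-1|\le1/2$ at time $-1/b$. Until $|G-1|$ reaches $3/4$, (5) gives

$$dG=-\mu(t)(G-1)\,dt+dZ,\qquad c\le\mu(t)\le C,$$

where $Z$ has drift $O(b^2)$ and diffusion coefficient $O(b)$. By the exponential martingale inequality, with probability tending to 1, $Z$ oscillates by at most $b^{0.95}$ on every unit interval up to time $b^{-2}$. Variation of constants then yields $|G-1|\le\frac12e^{-c(t+1/b)}+Cb^{0.95}$. □

## 3. Approximation over One Cycle

Set

$$\lambda=b^{2/5},\qquad \tau=\lambda^{-3},\qquad \rho=\begin{cases}1&\text{in Model I},\\ \lambda^{1/2}&\text{in Model II}.\end{cases}$$

Note that $b\sqrt\tau=\lambda$. All processes and exit times in this section are stopped when the bound of Lemma 2.2 first fails.

Write $x+iy=re^{i\theta}$, with $\theta(t)$ continuous and real valued. Then $|r-1|\le b^{0.9}$ and

$$\|z\|^2=2+r\cos\theta,\quad P=(r-1)^2+2r(1-\cos\theta),\quad R=(r-1)^2+2r(1+\cos\theta). \tag{6}$$

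By (3), $\langle h,\nabla\theta\rangle=\|z\|^2P^2R-(G-1)^3xy/G$. Itô's formula therefore gives

$$\theta=\Theta+N,\qquad \dot\Theta=\|z\|^2P^2R\ge0,\qquad dN=O(b^2)\,dt+b\sigma(t)\,d\tilde W. \tag{7}$$

Here $N(0)=0$, $\tilde W$ is a scalar Brownian motion, and $\sigma^2=(4\|z\|^2y^2+x^2)/G^2$ lies between two positive constants.

Put $\omega=z/\|z\|$ and $e=p/\|p\|$. Then

$$d\omega=\big[\alpha V(\omega)+\beta(e-\langle e,\omega\rangle\omega)\big]dt+dN', \tag{8}$$

where $\alpha=\kappa S\|z\|^{l-1}$, $\beta=\|p\|\,\|z\|P^2$, $N'(0)=0$, and

$$dN'=\frac b{\|z\|}(I-\omega\omega^T)\,dW_z-\frac{(n-1)b^2}{2\|z\|^2}\,\omega\,dt.$$

Call the multiples of $\pi$ *stations*. The even multiples have order $j=4$, and the odd ones have order $j=2$. By (6), $\dot\Theta\ge c(\theta-\theta_0)^j$ within distance 2 of a station $\theta_0$.

**Lemma 3.1.** From any stopping time at which $|\theta-\theta_0|<2$, the conditional mean time to leave this interval is at most $C\tau$ if $\theta_0$ is even, and at most $Cb^{-2/3}$ if $\theta_0$ is odd.

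**Proof.** Let $\ell=b^{2/(j+1)}$ and $u=(\theta-\theta_0)/\ell$. For a constant $U\ge2$, let $\phi(u)=1/(1+(u-U)^j)$. The process $\ell^{1-j}\int_{-\infty}^u\phi$ takes values in $[0,C\ell^{1-j}]$. By (7), its drift is at least

$$cu^j\phi(u)+\tfrac12\sigma^2\phi'(u)-C\ell.$$

We have $\phi'>0$ on $(-\infty,U)$ and $|\phi'|\le j\phi$ everywhere, and $u^j\phi$ is bounded away from zero on $\{|u|\ge1\}$. Fix $U$ so large that the first term is at least twice the modulus of the second for $u\ge U$. For small $b$, the drift is then bounded below by a positive constant. Optional stopping bounds the mean exit time by $C\ell^{1-j}$. □

Fix $\varepsilon>0$. Let $s_0=0$, and let $s_{i+1}$ be the exit time after $s_i$ from the interval of radius 2 about the station nearest to $\theta(s_i)$. By Lemma 3.1, we can choose $K$ so that $s_4\le t_*:=K\tau$ with probability at least $1-\varepsilon$.

Let $\Omega$ be the event that $s_4\le t_*$, that the bound of Lemma 2.2 holds, and that throughout $[0,t_*]$,

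$$|N|+\|N'\|\le B\lambda, \tag{9}$$

and, in Model II,

$$B^{-1}\le\|w\|^2/\lambda\le B,\qquad B^{-1}\le Q(w)\le1-B^{-1},\qquad \|w-w(0)\|\le B\lambda. \tag{10}$$

For a large constant $B$ and all small $b$, $\Pr(\Omega)\ge1-2\varepsilon$. Indeed, (9) follows from Doob's inequality. The process $w$ is autonomous, and its invariant density is rotation invariant and proportional to $\exp(-\|w\|^{10}/5b^2)$ on $\{\|w\|\le3\}$. Thus $w(0)/\lambda^{1/2}$ has a limiting law with a density. Over $[0,t_*]$, the drift moves $w$ by $O(\lambda^{9/2}\tau)=o(\lambda)$ and the noise moves it by order $\lambda$, which gives (10). Rotation invariance in $R^4$ also shows that **$Q(w(0))$ is uniform on $[0,1]$**.

On $\Omega$, the angle $\theta$ never falls more than $2B\lambda$ below an earlier value, and

$$\|e(t)-e(0)\|=O(\lambda^{1/2}),\qquad c\rho^2\le\|p\|\le C\rho^2. \tag{11}$$

From here on, constants may depend on $\varepsilon$, $V$, $p_0$, and $p_1$, but not on $b$ or $\kappa$. In Model I, we take $\kappa$ sufficiently small in terms of $\varepsilon$.

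The next lemma says that an odd station resets $\omega$.

**Lemma 3.2.** Let $t_0$ be a stopping time at which $\theta$ is an odd station, and let $t_1$ be the first later time at which $\theta=\theta(t_0)+\rho$. On $\Omega\cap\{t_1\le t_*\}$, apart from an event of probability $o(1)$,

$$\|\omega(t_1)-e(0)\|^2\le C(\lambda^{1/2}+\kappa\rho). \tag{12}$$

**Proof.** Stop also at $t_*$ and at the first failure of (9) or (10). Let $D=b^{-3/5}$. Since $b\sqrt D=o(b^{2/3})$, with probability $1-o(1)$ the oscillation of $N$ on $[t_0,t_0+D]$ is at most $b^{2/3}$. While $|\theta-\theta(t_0)|\le2b^{2/3}$, (6) gives $\dot\Theta\le Cb^{4/3}$, and $b^{4/3}D=o(b^{2/3})$. Hence $\theta$ stays in this range until $t_0+D$. In this range,

$$|\alpha|\le Cb^2,\qquad \beta\ge c\rho^2.$$

We first show that $\omega$ moves away from the repelling point $-e$. Put $\varsigma=b/\rho$. While $\theta$ is in the above range, $\omega+e$ has drift $\beta(e-\langle e,\omega\rangle\omega)+O(\varsigma^2)$ and total quadratic variation rate between $c\varsigma^2$ and $C\varsigma^2$. In Model I, this is immediate from (8). In Model II, it follows from (10) and three observations:

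- $e$ is a smooth function of $Q$ with nonvanishing derivative;
- the radial drift of $w$ does not change $Q$, and $\|\nabla Q\|^2=4Q(1-Q)/\|w\|^2$;
- $\omega$ and $e$ have martingale parts driven by independent Brownian motions.

Let $u=\frac12\|\omega+e\|^2=1+\langle\omega,e\rangle$. Its quadratic variation rate is at most $C_1\varsigma^2u$. For $u\le1$, its drift is at least

$$\beta u(2-u)+c\varsigma^2-C\varsigma^2\sqrt u\ \ge\ c_1(\rho^2u+\varsigma^2),$$

because $\varsigma/\rho\to0$. Put $u_0=\max(1,C_1/c_1)\,\varsigma^2/\rho^2$. By Itô's formula, $\log(u+u_0)$ has drift at least $c\rho^2$ while $u\le1$. The mean time until $u\ge1$, or until one of the above conditions fails, is therefore at most $C\rho^{-2}\log(1/b)=o(D)$. Apart from probability $o(1)$, we thus have $\langle\omega,e\rangle\ge0$ at some time $t'\le t_0+D/2$.

The rest of the argument is pathwise. On $[t',t_1]$, we have $|\theta-\theta(t_0)|\le\rho$, so $|\alpha|\le C\kappa\rho^3$ and $c\rho^2\le\beta\le C\rho^2$. Put

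$$g=\tfrac12\|\omega-e(0)\|^2,\qquad \tilde g=g+\langle N',e(0)\rangle=g+O(\lambda).$$

By (8) and (11), $g(t')\le1+o(1)$ and

$$\dot{\tilde g}=-\beta\big[g(2-g)+O(\lambda^{1/2})\big]+O(\kappa\rho^3).$$

As long as $g\le3/2$, the right side is at most $\rho^2[-c\tilde g+C(\lambda^{1/2}+\kappa\rho)]$. Since $\lambda^{1/2}+\kappa\rho$ is small, $g$ cannot reach $3/2$. Finally, $\rho^2(t_1-t')\ge b^{-1/5}/2$, so integrating this inequality gives (12). □

We can now describe the recent past of the process as seen from time $t_*$.

**Lemma 3.3.** For small $b$, there is a subset of $\Omega$ of probability at least $1-6\varepsilon$ on which $\|z(t_*)\|^2=3+o(1)$, $y(t_*)=o(1)$, and the following holds. There is a time $t_1<t_*$ satisfying (12) such that, with $L(t)=\int_{t_1}^t|S|\,ds$,

$$L(t_*)=\tfrac2{15}\log(1/b)+O(1),\qquad \int_{t_1}^{t_*}\max(-S,0)\,dt=O(1), \tag{13}$$

$$\int_{t_1}^{t_*}P^2\,(1+L(t))\,dt=O(1/\rho). \tag{14}$$

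**Proof.** On $\Omega$, we have $\dot\Theta\le C\lambda^4$ whenever $\Theta$ is within $B\lambda$ of an even station. Each full turn therefore takes time at least $c\tau$, and the number of stations visited before $t_*$ is at most a constant $J$.

Let $B'\ge3B$, and define the set of states

$$\mathcal C=\{|G-1|\le b^{0.9},\ \operatorname{dist}(\theta,2\pi Z)\le B'\lambda\}.$$

When $B'\lambda\le\operatorname{dist}(\theta,2\pi Z)\le2$, we have $\dot\Theta\ge c\operatorname{dist}(\Theta,2\pi Z)^4$. Such times total at most $CJ(B'\lambda)^{-3}$ on $\Omega$. The times at which the distance exceeds 2 lie in intervals $[s_i,s_{i+1}]$ attached to odd stations. Stationarity and Lemma 3.1 now give

$$\eta_b(\mathcal C^c)=\frac1{t_*}E\int_0^{t_*}I\{X(t)\notin\mathcal C\}\,dt\le2\varepsilon+\frac{CJ\,[(B'\lambda)^{-3}+b^{-2/3}]}{K\tau}\le3\varepsilon,$$

for a large constant $B'$ and small $b$.

Apply Lemma 3.2 at the first hitting times of the first $J$ odd stations above $\theta(0)$. With probability at least $1-6\varepsilon$, the event $\Omega$ occurs, $X(t_*)\in\mathcal C$, and none of the exceptional events of that lemma occurs.

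On this event, subtract a multiple of $2\pi$ from $\theta$ and $\Theta$ so that $|\theta(t_*)|\le B'\lambda$. The assertions about $z(t_*)$ and $y(t_*)$ follow from (6). Since $s_4\le t_*$, we have $\theta(0)<-\pi$. The first hitting time $t_1$ of $-\pi+\rho$ therefore satisfies (12).

Let $t_2\in(t_1,t_*)$ be the first time at which $\Theta=-2B'\lambda$. On $[t_1,t_2]$, we have $-\pi+\rho/2\le\theta\le-B'\lambda$, so $S\ge0$. By (6), (7), and (9),

$$S\,dt=\frac{-y}{\|z\|^2P}\,d\Theta=\Big[\frac1{3|\Theta|}+O\Big(1+\frac{\lambda}{\Theta^2}\Big)\Big]d\Theta,$$

$$P^2\,dt=\frac{d\Theta}{\|z\|^2R}\le\frac{C\,d\Theta}{(\Theta+\pi)^2}.$$

Thus $L(t)=\frac13\log(1/|\Theta(t)|)+O(1)$ on this interval, and its contribution to (14) is $O(1/\rho)$.

On $[t_2,t_*]$, we have $|\theta|\le3B'\lambda$, so $|S|\le C\lambda^3$ and $P^2\le C\lambda^4$. This interval has length at most $K\lambda^{-3}$. It contributes $O(1)$ to the integrals in (13) and $o(1)$ to (14). Since $\frac13\log(1/\lambda)=\frac2{15}\log(1/b)$, the lemma follows. □

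## 4. Main Results

We begin with three dimensions.

**Theorem 4.1.** The drift of Model I is a stable polynomial field of degree 16 on $R^3$. For every $\varepsilon_0>0$, there is $\kappa_0>0$ such that, for $0<\kappa\le\kappa_0$,

$$\limsup_{b\to0}\,d_P\big(\eta_b,\ \delta_{(\sqrt3\cos\varphi_b,\,\sqrt3\sin\varphi_b,\,0)}\big)\le\varepsilon_0,\qquad \varphi_b=\frac{2\kappa}{15}\log\frac1b.$$

In particular, for every sufficiently small $\kappa>0$, $\eta_b$ has no weak limit as $b\to0$.

**Proof.** Take $\varepsilon=\varepsilon_0/7$, and write $\omega=(\cos\varphi,\sin\varphi)$. Then

$$d\varphi=(\kappa S-\|z\|P^2\sin\varphi)\,dt+b\|z\|^{-1}d\hat W,$$

where $\hat W$ is a scalar Brownian motion. The stochastic integral tends to zero in probability, uniformly on $[0,t_*]$.

Work on the event of Lemma 3.3. By (12), we may choose the branch of $\varphi$ with $|\varphi(t_1)|\le C\sqrt\kappa+o(1)$. The error $g(t)=|\varphi(t)-\kappa\int_{t_1}^tS\,ds|$ satisfies

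$$g(t)\le C\sqrt\kappa+o(1)+2\int_{t_1}^tP^2\,(g+\kappa L)\,ds.$$

Gronwall's inequality and (14) give $g(t_*)\le C\sqrt\kappa+o(1)$. By (13),

$$|\varphi(t_*)-\varphi_b|\le C\sqrt\kappa+o(1).$$

The constant does not depend on $\kappa$, and $X(t_*)$ has law $\eta_b$. This proves the estimate.

Point masses at opposite points of the circle are at Prohorov distance 1. Taking $\varepsilon_0<1/2$ therefore excludes convergence. □

In Model II, the reset is weak enough not to disturb the subsequent run. This allows an arbitrary orbit to be followed, even an unstable one. Define $T(b)=\log\log\log(1/b)$, and embed $R^m$ in $R^{m+4}\times R\times R^4$ by

$$\iota(\zeta)=\Big(\sqrt3\,\frac{(0,0,0,\zeta,1)}{\sqrt{1+\|\zeta\|^2}},\ 0,\ 0\Big).$$

**Theorem 4.2.** Let $v$ be a polynomial field on $R^m$, and let $\gamma:[0,\infty)\to R^m$ be a bounded solution of $\dot\gamma=v(\gamma)$. For each of the following two statements, there is a stable polynomial drift on $R^{m+9}$ for which it holds as $b\to0$:

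(i) $d_P\big(\eta_b,\ \delta_{\iota(\gamma(T(b)))}\big)\to0$;

(ii) $d_P\big(\eta_b,\ T(b)^{-1}\int_0^{T(b)}\delta_{\iota(\gamma(t))}\,dt\big)\to0$.

**Proof.** On $R^{m+3}$, consider the polynomial field

$$F(u_1,u_2,u_3,\zeta)=\big(-u_1^2,\ -u_1u_2^2,\ -u_1u_2u_3,\ u_1u_i\,v(\zeta)\big),$$

with $i=2$ for (i) and $i=3$ for (ii). Its solution from $(1,1,Q,\gamma(0))$, $0\le Q\le1$, is

$$u_1=\frac1{1+s},\quad u_2=\frac1{1+\log(1+s)},\quad u_3=Qu_2,\quad \zeta=\gamma\big(Q'\log(1+\log(1+s))\big). \tag{15}$$

Here $Q'=1$ for (i) and $Q'=Q$ for (ii). These solutions are bounded uniformly in $Q$.

Let $n=m+4$, write $z=(z',z_n)$, and put

$$\tilde F(z)=\big(z_n^{\deg F}F(z'/z_n),\,0\big),\qquad V(z)=\|z\|^2\tilde F(z)-\langle\tilde F(z),z\rangle z.$$

Then $V$ is a homogeneous polynomial field orthogonal to $z$. On the upper unit hemisphere, in the chart $z'/z_n$, it equals $z_n^{\deg F-1}F$. The scalar factor is bounded above and away from zero along (15).

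Use Model II with this $V$ and with $p_j=(1,1,j,\gamma(0),1)$, $j=0,1$. In the chart, $e(0)$ is the point $(1,1,Q,\gamma(0))$, where $Q=Q(w(0))$.

Let $\Phi$ be the flow of $V$ on the unit sphere, and let $C_V$ be a Lipschitz constant of $V$ on the unit ball. Fix $\kappa\in(0,1]$ with $2^lC_V\kappa\le1/2$. This choice does not involve $\varepsilon$. On the event of Lemma 3.3, put

$$A(t)=\int_{t_1}^t\alpha\,ds,\qquad \hat\omega(t)=\Phi_{A(t)}(e(0)).$$

By (8) and (9),

$$\|\omega(t)-\hat\omega(t)\|\le\|\omega(t_1)-e(0)\|+2B\lambda+\int_{t_1}^t\beta\,ds+C_V\int_{t_1}^t|\alpha|\,\|\omega-\hat\omega\|\,ds.$$

The first term is $O(\lambda^{1/4})$ by (12). The third is $O(\rho)=O(\lambda^{1/2})$ by (11) and (14). Moreover, by (13),

$$C_V\int_{t_1}^{t_*}|\alpha|\,ds\le\tfrac12L(t_*)=\tfrac16\log(1/\lambda)+O(1).$$

Gronwall's inequality gives $\|\omega(t_*)-\hat\omega(t_*)\|=O(\lambda^{1/12})$.

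By (13), $A(t_*)$ lies between two positive multiples of $\log(1/b)$. So does the time $s$ at which (15) reaches $\hat\omega(t_*)$. At that time, $u_1,u_2,u_3=o(1)$ and

$$\log(1+\log(1+s))=T(b)+o(1).$$

The orbit $\gamma$ is Lipschitz, so

$$X(t_*)=\iota\big(\gamma(Q'T(b))\big)+o(1)$$

with probability at least $1-6\varepsilon$. Since $X(t_*)$ has law $\eta_b$, $Q$ is uniform on $[0,1]$, and $\varepsilon$ is arbitrary, both statements follow. □

To use (ii), we construct an orbit with many limiting time averages. The notation in the next proof is local.

**Lemma 4.1.** For every $q\ge1$, some polynomial field on $R^{3q+6}$ has a bounded forward orbit $\gamma$ for which the limit points of $T^{-1}\int_0^T\delta_{\gamma(t)}\,dt$, as $T\to\infty$, are exactly the probability measures on $[-1,1]^q\times\{0\}$.

**Proof.** Let $\nu$ be a real parameter. For $s\ge3$ and $1\le j\le q$, put

$$u=(\log s)^{-1/2},\qquad f_j(\xi)=\frac1{\pi+3j+\cos2\pi\xi},\qquad \varphi_j=\frac{f_j(\nu s)}u.$$

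Let $\Gamma(s)\in R^{3q+6}$ have $\cos\varphi_1,\dots,\cos\varphi_q$ as its first $q$ coordinates. Its remaining coordinates are

$$u\sin\varphi_j,\quad uf_j(\nu s)\quad(1\le j\le q),$$
$$u,\quad 1/s,\quad u\cos2\pi s,\quad u\sin2\pi s,\quad u\cos2\pi\nu s,\quad u\sin2\pi\nu s.$$

We have $u'=-u^3/(2s)$ and $f_j'(\xi)=2\pi\sin(2\pi\xi)f_j(\xi)^2$. Hence the algebra generated by the coordinates of $\Gamma$ and by $1/u$ is closed under differentiation. It also contains $\sin^2\pi s$. Define $s(t)$ by

$$\dot s=u^H(u^4+\sin^2\pi s),\qquad s(0)=3.$$

For a large integer $H$, the factor $u^H$ clears all denominators, and $\gamma(t)=\Gamma(s(t))$ solves a polynomial differential equation. This orbit is bounded, $s(t)\to\infty$, and all but the first $q$ coordinates tend to zero. Thus every limit point of the time averages is carried by the cube.

For a large integer $i$, the time spent in $\{|s-i|\le1/2\}$ is

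$$(1+o(1))\,u(i)^{-H-2}=(1+o(1))(\log i)^{1+H/2}.$$

All but a fraction $O(u(i)^{1/2})$ of it is spent in $\{|s-i|\le u(i)^{3/2}\}$. There $\varphi_j(s)=\varphi_j(i)+o(1)$, because $|\varphi_j'|\le C/u$. For each fixed $c\in(0,1)$, uniformly over $ck\le i\le k$, these times are asymptotically equal and $\sqrt{\log i}-\sqrt{\log k}\to0$ as $k\to\infty$. Consequently, the time average up to $s=k+1/2$ is at distance $o(1)$ from

$$\mu_k(\nu)=\frac1k\sum_{i=1}^k\delta_{\left(\cos(\sqrt{\log k}\,f_j(i\nu))\right)_{j\le q}},$$

regarded as a measure on $[-1,1]^q\times\{0\}$.

Suppose that $\nu$ is a reduced fraction with odd prime denominator $r$. The numbers

$$f_j(i/r),\qquad 1\le j\le q,\quad 1\le i\le(r-1)/2,$$

are linearly independent over the rationals. Indeed, they have the form $1/(\pi+c_{ij})$ with distinct algebraic $c_{ij}$. A nontrivial relation would make $\pi$ a zero of a nonzero rational function with algebraic coefficients.

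The sequence $\sqrt{\log k}$ tends to infinity with increments tending to zero. By Kronecker's theorem, the $(r-1)/2$ points $(\cos(\sqrt{\log k}\,f_j(i/r)))_{j\le q}$ therefore approach any prescribed $(r-1)/2$ points of the cube along a subsequence. Up to an error $O(1/r+r/k)$, $\mu_k(\nu)$ is the uniform measure on these points.

Now fix a probability measure $\mu$ on the cube and an integer $k_0\ge1$. The set

$$\{\nu:\ d_P(\mu_k(\nu),\mu)<1/k_0\ \text{for some }k\ge k_0\}$$

is open. It contains every reduced fraction with a sufficiently large prime denominator, so it is dense. By Baire's theorem, some $\nu$ belongs to all these sets as $k_0$ varies and $\mu$ runs through a countable dense family. This $\nu$ has the required property. □

**Theorem 4.3.** For every $q\ge1$, there is a stable polynomial drift on $R^{3q+15}$ for which the weak limit points of $\eta_b$, as $b\to0$, are exactly the probability measures on $\iota([-1,1]^q\times\{0\})$.

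**Proof.** Apply Theorem 4.2(ii) to the orbit of Lemma 4.1. As $b$ decreases to 0, $T(b)$ passes through all large real numbers. □

It remains to return to the recursion.

**Corollary 4.1.** Let $\bar h$ be the truncation of a drift from Theorem 4.1, 4.2, or 4.3. Run (1) with drift $\bar h$ and any initial law. Suppose that the martingale differences $M_k$ are bounded by a fixed constant, and that $W_k$ is independent of $M_k$ and of the past. There is a function $a_0(b)>0$ with the following property. If $0<a(b)\le a_0(b)$ and $\mu_b$ is any limit point of the laws of $X_k$ as $k\to\infty$, then the conclusion of that theorem about $\eta_b$ holds for $\mu_b$.

**Proof.** The theorems hold for the invariant laws $\eta_b$ of $\bar h$. It therefore suffices to show that, for fixed $b$,

$$\lim_{a\to0}\ \limsup_{k\to\infty}\ d_P(\mathcal L(X_k),\eta_b)=0, \tag{16}$$

uniformly over the allowed noises and initial laws. We follow the scheme of Ref. 1 in the weak topology.

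Let $\phi(X)=\exp(c_0\sqrt{1+\|X\|^2})$, with $c_0=c_0(b)$ small. By (4) and Taylor's formula, for small $a$,

$$E[\phi(X_{k+1})\mid\text{past}]\le(1-ca)\phi(X_k)+Ca.$$

Conditioning on $X_0$, we obtain $\limsup_k\Pr(\phi(X_k)>s)\le C/(cs)$ for all $s>0$, uniformly in small $a$.

Fix $t>0$. Start (2) at $X_k$, and drive it by the Brownian increments used in (1). Since $\bar h$ is bounded and Lipschitz, Gronwall's inequality shows that its value at time $t$ is within $O(\sqrt a)$ of $X_{k+\lfloor t/a\rfloor}$ in $L^2$, uniformly in $k$. By (F1) and the preceding tightness bound, the law of that value is close to $\eta_b$ when $t$ and $k$ are large. Letting $k\to\infty$, then $a\to0$, then $t\to\infty$ proves (16). □

**Remark 4.1.** With bounded measurement noise, the truncated drifts satisfy Assumptions (A1)–(A5) of Ref. 1, except for the existence of $\lim_{b\to0}\eta_b$. They are polynomial on a neighborhood of the set where the laws concentrate. Thus that hypothesis cannot be removed from Corollary 4.1 of Ref. 1, nor replaced by analyticity of the drift near this set, in any dimension $d\ge3$. For $d>3$, append independent one-dimensional coordinates with a single quadratic well to Model I.

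**Remark 4.2.** In dimension one, every drift is a gradient, and the limit exists for stable polynomial drifts by Laplace's method. We have not decided whether it can fail to exist in dimension two. Nor do our examples decide whether it can fail for a polynomial drift with only finitely many equilibria.
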